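# On the order of the average number of predictor–corrector iterations for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Mizuno–Todd–Ye predictor–corrector algorithm, started from the all-ones pair, on Todd's non-degenerate Gaussian linear program with $m$ equations and $n>m$ variables. Let $k=\min\{m,n-m\}$ and $\Psi=n^{1/4}+\min\{k,n^{3/8}k^{-1/8}\}$, so that $\Psi\le 2n^{1/3}$. We show that the expected number of iterations needed to reduce the duality gap to $\varepsilon\le 1/3$ is at most $\Psi\,\mathrm{polylog}(n)+\log_2|\ln\varepsilon|$ and at least $\Psi/\mathrm{polylog}(n)$. When $k/n$ is bounded away from zero, both bounds hold without the polylogarithmic factors, and the dependence on the dimension has order exactly $n^{1/4}$.

*Keywords:* Linear programming; Predictor–corrector algorithm; Average complexity; Central path; Kac–Rice formula

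## 1. Introduction

The classical worst-case bounds for path-following methods contain a factor $\sqrt n$, although far fewer iterations are usually needed in practice. Probabilistic analyses have mostly kept this factor and estimated the logarithm of a condition measure that multiplies it. This is the approach of Ye [20] and Anstreicher et al. [1,2] for models of Todd [17], with bounds of order $\sqrt n\ln n$ or $n\ln n$. Related results are those of Huhn and Borgwardt [10] for the rotation-symmetry model and the smoothed analysis of Dunagan et al. [7].

For Todd's non-degenerate model, Huang [9] obtained an expected bound $O(n^{1.5})$ using a termination procedure. Ji and Potra [11] considered the unmodified predictor–corrector (P–C) algorithm of Mizuno, Todd and Ye [14] on this model. They proved that it reaches duality gap $\varepsilon$ after an expected number of at most

$$O(\min\{n^{1.5},m\sqrt n\ln n\})+\log_2|\ln\varepsilon|$$

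iterations. The one-step analysis in [14] suggests that $n^{1/4}$ should replace $\sqrt n$. That analysis is heuristic, because it treats the scaled subspace as uniformly random at every iteration.

In this paper we keep the model, algorithm and stopping rule of [11], and determine the first term up to logarithmic factors for all $m$ and $n$. With $k=\min\{m,n-m\}$, its order is

$$n^{1/4}\ \text{ if }k\le n^{1/4},\qquad k\ \text{ if }n^{1/4}\le k\le n^{1/3},\qquad n^{3/8}k^{-1/8}\ \text{ if }k\ge n^{1/3}.$$

For $k$ proportional to $n$ no logarithm is lost. Thus the anticipated exponent $1/4$ is correct at both ends of the range, but fails in between. We know of no earlier bound below $\sqrt n$ for this algorithm on this model. Lower bounds of order $n^{1/3}$ were known for specially constructed programs [18]. Our lower bounds concern only the P–C algorithm, and do not apply to methods such as that of Lee and Sidford [12].

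We count iterations with the curvature integral of Sonnevend, Stoer and Zhao [16], whose relation to iteration counts was developed in [15,21,22]. To estimate it, we obtain the exact distribution of a point of the central path from the Kac–Rice formula [4]. This formula was applied to empirical risks in [3,13], and our description of the path by a Gaussian vector is an exact counterpart of the asymptotic description of M-estimators in [8]. The tangent to the path then involves a Gaussian sample weighted by its squared volume, as in [6]. We compare the resulting projection with a deterministic matrix of the kind used in [5].

Products and quotients of vectors are componentwise, $e$ is the all-ones vector, and $\bar y=e^Ty/n$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\Pi_V$ for the orthogonal projection onto $V$. Positive constants $c,C$ are absolute unless subscripted by a parameter, and may change from line to line. We put $L=\ln n$ and write $f\lesssim g$ for $f\le L^Cg$. An event is *negligible* if its measure is at most $n^C\exp(-cL^2)$.

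## 2. The random LP model and the P–C algorithm

Let $1\le m<n$ and let $A\in\mathbf R^{m\times n}$ have independent $N(0,1)$ entries. The problem is

$$\text{(RLP)}\qquad \min\{e^Tx: Ax=Ae,\ x\ge0\}.$$

The subspace $V=\mathrm{Range}(A^T)$ is uniformly distributed. A primal-dual pair $(x,s)\ge 0$ is feasible when $x-e\in V^\perp$ and $s-e\in V$. Let $N(\alpha)$ consist of the strictly feasible pairs with $\|xs/\mu-e\|\le\alpha$, where $\mu=x^Ts/n$.

The algorithm starts at $(e,e)$. At $(x,s)\in N(1/4)$ it solves

$$s\,d_x+x\,d_s=-xs,\qquad d_x\in V^\perp,\quad d_s\in V,$$

and takes the longest step $\hat\theta$ for which the segment stays in $N(1/2)$. One Newton centering step then returns to $N(1/4)$, with $\mu^+=(1-\hat\theta)\mu$, and $\hat\theta\ge c/\sqrt n$ always holds [14].

Put $\delta=d_xd_s/\mu$. If $\delta=0$, the step reaches an optimal pair. Otherwise $\|xs/\mu-e+\hat\theta^2\delta/(1-\hat\theta)\|=1/2$, so

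$$\frac14\le\frac{\hat\theta^2}{1-\hat\theta}\|\delta\|\le\frac34.\tag{1}$$

Let $K_\varepsilon$ be the number of iterations until $x^Ts\le\varepsilon$. The algorithm is symmetric under $(x,s,V)\mapsto(s,x,V^\perp)$, so we assume in the proofs that $m=k\le n/2$.

Let $(x(\mu),s(\mu))$ be the feasible pair with $xs=\mu e$, and let a dot denote $d/d\ln\mu$. Define

$$p=\dot x/x,\qquad q=\dot s/s,\qquad \kappa=\|pq\|^{1/2}.$$

Then $p+q=e$, and $q$ is the orthogonal projection of $e$ onto $s^{-1}V$. In particular $\|q\|\le\sqrt n$ and $\kappa\le\sqrt n$.

The next lemma is a version of the known relation between iterations and curvature [21,22]. We include a proof for the present neighborhoods.

**Lemma 2.1.** *For $0<\mu_*<1$,*

$$c\int_{\mu_*}^1\kappa\,\frac{d\mu}\mu-\ln\frac1{\mu_*}\le K_{n\mu_*}\le1+C\int_{\mu_*}^1(1+\kappa)\frac{d\mu}\mu .$$

**Proof.** Differentiating $\dot s=sq$ and $\dot x=xp$ shows that $\dot q-pq\in s^{-1}V$ and $\dot q+pq\perp s^{-1}V$. Hence $\|\dot q\|=\kappa^2$. The derivative of $pq$ is $(p-q)\dot q$, and $\|p-q\|_\infty^2\le1+4\kappa^2$. It follows that $(1+4\kappa^2)^{-1/2}$ is $\frac12$-Lipschitz in $\ln\mu$.

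Consider a predictor step from $(x,s)$. For $0\le\theta<\hat\theta$ put $\mu'=(1-\theta)\mu$ and write

$$x+\theta d_x=x(\mu')(e+f),\qquad s+\theta d_s=s(\mu')(e+g).$$

Then $f\perp g$ and $\|f+g+fg\|\le1/2$. If $f_ig_i>0$, then $f_ig_i\le(f_i+g_i+f_ig_i)^2$. So the positive and negative parts of $fg$ each have $l_1$-norm at most $1/4$, and $\|f+g\|\le0.86$.

The vectors $\tilde p=-(1-\theta)d_x/x(\mu')$ and $\tilde q=-(1-\theta)d_s/s(\mu')$ satisfy

$$\tilde p\tilde q=(1-\theta)\delta,\qquad (e+g)\tilde p+(e+f)\tilde q=xs/\mu-2\theta\delta .$$

Let $M=\max_i(p_i^2+q_i^2)^{1/2}$, evaluated at $\mu'$, and define $\tilde M$ likewise. These identities and (1) give $\tilde M\le C(1+\|\delta\|^{1/2})$. Since $\tilde p-p\perp\tilde q-q$, the number $\eta=\|\tilde p+\tilde q-e\|$ satisfies

$$|M-\tilde M|\le\eta\le\tfrac14+2\theta\|\delta\|+0.86\tilde M,\qquad \|\tilde p\tilde q-pq\|\le\eta(M+\tilde M).$$

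Thus $\kappa(\mu')\le C(1+\|\delta\|^{1/2})$ throughout the step. For $\theta=0$ we also obtain $\tilde M\le C(1+M)\le C(1+\kappa(\mu))$, and hence $\|\delta\|^{1/2}\le C(1+\kappa(\mu))$.

By (1), the length $\ell=\ln(\mu/\mu^+)$ lies between $c/(1+\|\delta\|^{1/2})$ and $\|\delta\|^{-1/2}$. By the Lipschitz property, each complete step contributes at least $c$ to $\int(1+\kappa)\,d\mu/\mu$. A portion of a step of length $\ell'$ contributes at most $C(1+\ell')$ to $\int\kappa\,d\mu/\mu$. Summing proves both inequalities. □

## 3. Technical results

In this section $n$ is sufficiently large. For a symmetric matrix $0\preceq H\preceq I$, let $\pi_j(H)$ be the probability of exactly $j$ successes in independent trials whose success probabilities are the eigenvalues of $H$. With $\Omega=\operatorname{tr}H(I-H)$, Fourier inversion and Bernstein's inequality give

$$\pi_j(H)\le\frac C{\sqrt{1+\Omega}},\qquad \pi_j(H)\ge\exp(-L^2)\ \Longrightarrow\ |j-\operatorname{tr}H|\le C(L\sqrt\Omega+L^2).\tag{2}$$

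We write $\gamma_n$ for standard Gaussian measure on $\mathbf R^n$. As usual, $\delta_0(F)$ denotes surface measure on $\{F=0\}$ divided by the normal Jacobian of $F$.

We begin with a general minimization problem. Let $\phi(u)=\sum_i\phi_i(u_i)$, where each $\phi_i$ is smooth with $\phi_i''>0$ on an open interval containing $0$. Assume that $\phi$ has compact sublevel sets and $\nabla\phi(0)\ne0$. Let $u$ minimize $\phi$ on $V$, and put $w=\nabla\phi(u)\in V^\perp$. Both vectors are non-zero almost surely.

Choose $a,b>0$ so that $a\|u\|\sim\chi_{n-m+1}$ and $b\|w\|\sim\chi_{m+1}$ are independent of each other and of $V$. Define

$$U=au,\quad W=bw,\quad z=U+W,\quad h_i=\frac{b\phi_i''(u_i)}{a+b\phi_i''(u_i)},\quad H=\operatorname{diag}(h),\quad D=H(I-H)^{-1}.$$

The triple $(a,b,z)$ determines $u$, since $z_i$ is strictly increasing in $u_i$. Finally, put

$$J_j=\sum_{|B|=j}\ \prod_{i\in B}h_i\prod_{i\notin B}(1-h_i)\,\Big(\|U_B\|^2\|W_{B^c}\|^2+(U_B^TW_B)^2\Big).$$

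The last factor is at most $\|U_B\|^2\|W\|^2$.

**Lemma 3.1.** *For any $1\le m<n$, the law of $(a,b,z)$ is*

$$2J_m\,\delta_0(U^TW)\,\gamma_n(dz)\,\frac{da}a\frac{db}b\qquad(U,W\neq0).$$

*Given $(a,b,z)$, the space $V$ is distributed as the span of $U$ and the $m-1$ columns of a matrix $G$. The law of $G$ is that of independent standard Gaussian columns in $W^\perp$, reweighted by $\det([U,G]^TD[U,G])$.*

**Proof.** The map $F(y)=A\nabla\phi(A^Ty)$ has exactly one zero. The coarea formula on $\{(A,y):F(y)=0\}$ shows that the joint law of $A$ and this zero is

$$\delta_0(F(y))\det(A\nabla^2\phi\,A^T)\,\gamma_{mn}(dA)\,dy .$$

By rotational invariance take $y=e_1/a$ and $A^T=[au,G]$, replacing $dy$ by $2\pi^{m/2}\Gamma(m/2)^{-1}a^{-m-1}da$. The constraint $G^Tw=0$ makes the columns of $G$ standard Gaussian in $w^\perp$ and contributes $(2\pi\|w\|^2)^{-(m-1)/2}$. In the variables $(a,u,G)$, the dependence on $a$ is $a^{n-m}\exp(-a^2\|u\|^2/2)$, so $a$ has the prescribed conditional law.

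Multiply by the conditional density of $b$ and use the duplication formula for the gamma function. Relative to $da\,db\,du$ and the Gaussian law of $G$, we obtain

$$\frac{2}{(m-1)!}\,\frac{\exp(-\|z\|^2/2)}{(2\pi)^{n/2}}\,a^{n-m}b^m\|w\|^2\,\delta_0(u^Tw)\det([u,G]^T\nabla^2\phi\,[u,G]).$$

This proves the second assertion.

If $G$ has $j-1$ unweighted columns and $|B|=j$, then

$$E\det([U,G]_B)^2=(j-1)!\,U_B^T\operatorname{adj}\big(I-W_BW_B^T/\|W\|^2\big)U_B .$$

The Cauchy–Binet formula therefore gives

$$E\det([U,G]^TD[U,G])=\frac{(j-1)!\,J_j}{\|W\|^2\det(I-H)}.\tag{3}$$

The first assertion follows from $\nabla^2\phi=(a/b)D$, $du=a^{-n}\det(I-H)\,dz$ and $\delta_0(u^Tw)=ab\,\delta_0(U^TW)$. □

**Lemma 3.2.** *Let $\Sigma\succeq0$ be an $n\times n$ matrix and $0\le j\le\operatorname{rank}\Sigma$. Take $j$ independent $N(0,\Sigma)$ vectors, reweight their law by their Gram determinant, and let $\Pi$ project onto their span. For a fixed $r\in\mathbf R^n$ put*

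$$H=\Sigma(I+\Sigma)^{-1},\quad\Delta=H(I-H),\quad\Omega=\operatorname{tr}\Delta,\quad\sigma^2=r^T\Delta r,\quad f=(\Pi-H)r .$$

(i) *For every index set $\mathcal I$, $\ E\|f_{\mathcal I}\|\le C\pi_j(H)^{-1}\sigma\,(\sum_{i\in\mathcal I}\Delta_{ii})^{1/2}$.*

(ii) *If $\Omega\ge L^8$ and $\pi_j(H)\ge\exp(-L^2)$, then outside a negligible event*

$$\|f\|\le C\sigma,\qquad\|f\|_4\le C\sigma\Omega^{-1/4},\qquad|f_i|\le CL^2\sigma(\Delta_{ii}/\Omega)^{1/2}\quad\text{for all }i.$$

**Proof.** We may assume $0\ne r\in\mathrm{Range}(\Sigma)$. Indices $l,l'$ refer to an eigenbasis of this range, in which $H=\operatorname{diag}(h_l)$. Let $G$ be the matrix of the sample in this basis.

(i) Given $G$, draw a $j$-set $B$ with probability $\det\Pi_{BB}=\det(G_B)^2/\det(G^TG)$. The weight cancels the denominator. So $B$ is distributed as the set of successes in independent trials with probabilities $h_l$, conditioned on $|B|=j$. Moreover,

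$$\Pr(l\in B\mid G)=\Pi_{ll},\qquad \Pr(l\notin B,\ l'\in B\mid G)=(1-\Pi_{ll})\Pi_{l'l'}+\Pi_{ll'}^2\quad(l\ne l').$$

Writing $\pi_j=\pi_j(H)$, we obtain

$$E\Pi_{ll}\le h_l/\pi_j,\qquad E(1-\Pi_{ll})\le(1-h_l)/\pi_j,\qquad E\Pi_{ll'}^2\le(1-h_l)h_{l'}/\pi_j .$$

Let $\Pi_0$ project onto the coordinates with $h_l\ge1/2$. The term $(\Pi_0-H)r$ satisfies the claimed bound because $|\Pi_0-H|\preceq2\Delta$. Split $\Pi-\Pi_0$ into the four blocks determined by $\Pi_0$, and note that its law is invariant under sign changes of the basis vectors.

Each diagonal block is $\pm Y$, with $Y\succeq0$ and $EY\preceq2\Delta/\pi_j$. For these blocks use $(Yr)_i^2\le Y_{ii}\,r^TYr$ and the Cauchy–Schwarz inequality. Each off-diagonal block has centered, uncorrelated entries with variances at most $4\Delta_{ll}\Delta_{l'l'}/\pi_j$, and the bound follows by taking second moments.

(ii) Each $\det(G_B)^2$ is a multiple of a product of independent $\chi^2_1,\dots,\chi^2_j$ variables, so its root mean square is at most $j+1$ times its mean. The same then holds for their sum $\det(G^TG)$. By the Cauchy–Schwarz inequality, it suffices to treat the unweighted law.

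By (2), $|j-\operatorname{tr}H|\le CL\sqrt\Omega$, and in particular $0<j<\operatorname{rank}\Sigma$. Apply Lemma 3.1 in the eigenbasis to $\phi(u)=\frac12\|\Sigma^{1/2}u-r\|^2$. Put $\ell=\ln(b/a)$ and $\nu=(ab)^{-1/2}$, and form $H_\ell,\Delta_\ell$ from $\exp(\ell)\Sigma$. Solving for $u$ gives

$$\Pi r=H_\ell r+\nu\Delta_\ell^{1/2}z,\qquad U^TW=z^T\Delta_\ell z+\nu^{-1}r^T(2H_\ell-I)\Delta_\ell^{1/2}z-\nu^{-2}r^T\Delta_\ell r.\tag{4}$$

The last expression has one positive root $\nu$, at which its derivative in $\ln\nu$ is at least $z^T\Delta_\ell z$. Hence $(\ell,z)$ has density at most

$$\pi_j(H_\ell)\,\|z\|^4/(z^T\Delta_\ell z)$$

relative to $d\ell\,\gamma(dz)$. Under $\gamma$, the factor $\|z\|^4/(z^T\Delta_\ell z)$ has root mean square at most $Cn^2\exp|\ell|$. Indeed, $\Delta_\ell\succeq\exp(-|\ell|)\Delta$ and $E\exp(-y\,z^T\Delta z)\le(1+2y)^{-\Omega/2}$ for $y\ge0$.

The function $\ln\pi_j(H_\ell)$ has derivative $j-\operatorname{tr}H$ at $0$ and second derivative $-\operatorname{tr}\Delta_\ell$. Thus

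$$\ln \pi_j(H_\ell)\le CL\sqrt\Omega\,|\ell|-\tfrac13\Omega\min\{\ell^2,|\ell|\},$$

and the event $|\ell|>L^2/\sqrt\Omega$ is negligible.

For the remaining $\ell$ we have $c\Delta\preceq\Delta_\ell\preceq C\Delta$ and $|H_\ell-H|\preceq CL^2\Omega^{-1/2}\Delta$. Put $g=\Delta_\ell^{1/2}z$. Gaussian concentration and the density bound show that, outside a negligible event,

$$c\Omega\le\|g\|^2\le C\Omega,\quad\|g\|_4\le C\Omega^{1/4},\quad|g_i|\le CL\Delta_{ii}^{1/2},\quad|r^T(2H_\ell-I)g|\le CL\sigma .$$

The equation $U^TW=0$ now gives $\nu\le C\sigma/\sqrt\Omega$, and (4) yields the three bounds. □

We now apply Lemma 3.1 to the central path. For $0<\mu<1$ take $\phi_i(y)=y-\mu\ln(1+y)$, so that $u=s-e$ and $w=e-x$. Define

$$S=as,\quad X=bx,\quad R=S+X,\quad\tau=a-b,\quad t=ab\mu,\quad\zeta=S-X=z+\tau e .$$

Then $S_iX_i=t$, $R_i=(\zeta_i^2+4t)^{1/2}$ and $h_i=X_i/R_i$. From now on

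$$\Delta=H(I-H)=\operatorname{diag}(t/R_i^2),\quad\Omega=\operatorname{tr}\Delta,\quad m_h=\operatorname{tr}H,\quad P=U^THU,\quad Q=W^T(I-H)W,$$

$$\mathcal E(r)=(U^T\Delta^{1/2}r)^2/P+(W^T\Delta^{1/2}r)^2/Q .$$

**Lemma 3.3.** *There is a matrix $0\preceq\hat H\preceq I$, determined by $(\mu,a,b,z)$, with the following properties. Put $\hat\Delta=\hat H(I-\hat H)$ and $\hat\pi=\pi_m(\hat H)$.*

(i) *Given $(\mu,a,b,z)$, Lemma 3.2 holds for $f=q-\hat He$, with $r=e$ and with $\hat\Delta,\operatorname{tr}\hat\Delta,\hat\pi$ in place of $\Delta,\Omega,\pi_j(H)$.*

(ii) *For all $r,r'$,*
$$|r'^T(\hat H-H)r|^2\le\mathcal E(r)\mathcal E(r'),\qquad r^T\hat\Delta r\le3(r^T\Delta r+\mathcal E(r)).$$
*Also $|\operatorname{tr}\hat H-m_h|\le2$ and $|\operatorname{tr}\hat\Delta-\Omega|\le2$.*

(iii) $J_m\le P\|W\|^2\hat\pi$.

**Proof.** Let $\tilde U=D^{1/2}U$, $\tilde W=D^{-1/2}W$ and $\mathcal H=\{\tilde U,\tilde W\}^\perp$. Define

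$$\Sigma=\Pi_{\mathcal H}D^{1/2}\Pi_{W^\perp}D^{1/2}\Pi_{\mathcal H},\qquad\hat H=\Pi_{\mathbf R\tilde U}+\Sigma(I+\Sigma)^{-1}.$$

By Lemma 3.1, $s^{-1}V=D^{1/2}V$ is the orthogonal sum of $\mathbf R\tilde U$ and the span of a reweighted $N(0,\Sigma)$ sample of size $m-1$. This proves (i).

Given $r$, choose $\alpha,\beta$ so that

$$\psi=\Delta^{1/2}r+\alpha HU-\beta(I-H)W$$

is orthogonal to $U$ and $W$. With $\omega=U^THW$, the equations are

$$P\alpha+\omega\beta=-U^T\Delta^{1/2}r,\qquad-\omega\alpha+Q\beta=W^T\Delta^{1/2}r .$$

They have a unique solution, and it satisfies $P\alpha^2+Q\beta^2\le\mathcal E(r)$. The vector $y=Hr-\Delta^{1/2}(\alpha U+\beta W)$ obeys

$$y=D^{1/2}(\psi-\alpha U),\qquad r-y=D^{-1/2}(\psi+\beta W).$$

Hence $y\perp\tilde W$, $r-y\perp\tilde U$ and $\Sigma(r-y)=\Pi_{\mathcal H}y$. These relations say that $y=\hat Hr$. Also $r^T\hat\Delta r=y^T(r-y)=\|\psi\|^2$. The first two bounds in (ii) follow. The trace bounds hold because $\hat H-H$ has rank at most two, while $\hat H-H$ and $I-H-\hat H$ have norm at most one.

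By (3), as $j$ varies, $J_j$ is proportional to the $(j-1)$st elementary symmetric function of the eigenvalues of $\Sigma$, and hence to $\pi_j(\hat H)$. So $J_m=\hat\pi\sum_jJ_j\le\hat\pi P\|W\|^2$. □

Fix $\mu_1=n^{-C_1}$, with $C_1\ge1$ as in Proposition A.1. Let $\mathcal M$ be the measure on $(\mu,V,a,b)$ obtained by integrating the law of $(V,a,b)$ against $d\mu/\mu$ on $[\mu_1,1)$. Its mass is $C_1L$.

Call $z$ *typical* if $\|z\|_\infty\le L$, $|\bar z|\le L/\sqrt n$, $\|z\|_4^4\le4n$, and every interval $\mathcal J$ satisfies

$$\tfrac12n\gamma_1(\mathcal J)-L^2\le\#\{i:z_i\in\mathcal J\}\le2n\gamma_1(\mathcal J)+L^2.\tag{5}$$

A standard Gaussian vector is typical outside a negligible event. For (5), apply Chernoff's bounds to the intervals whose endpoints are $n$-quantiles, and round the endpoints of the others.

Let $\mathcal G$ be the set where $z$ is typical and

$$\hat\pi\ge\exp(-L^2),\qquad\big|\|W\|-\sqrt m\big|\le L,\qquad|\ln t|\le(C_1+16)L .$$

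**Lemma 3.4.** *We have $\bar U<0<\bar W$, and $(z,\tau,t)$ determines $(\mu,a,b)$. Under $\mathcal M$, its density relative to $\gamma_n(dz)\,d\tau\,dt/t$ is, on its range, at most*

$$\frac{2P\|W\|^2\hat\pi}{nab\bar W}.\tag{6}$$

*Moreover, $\mathcal M(\mathcal G^c)\le n^{-2}$.*

**Proof.** The equation $xs=\mu e$ gives

$$w=(1-\mu)e+\mu u/s,\qquad u=-(1-\mu)e+\mu w/x.\tag{7}$$

Since $u\perp w$, it follows that $e^Tu<0$ and $(1-\mu)e^Tw=\mu\sum_iw_i^2/x_i>0$. In particular $x_i,s_i\le n$, $\ \|u\|,\|w\|\le2n$ and $\|w\|^2\le n\,e^Tw/\mu$.

Change variables from $(a,b,\mu)$ to $(\tau,b,t)$. For fixed $(z,\tau,t)$ the vectors $S,X$ are fixed, and

$$U^TW=(S-(\tau+b)e)^T(be-X)$$

is a quadratic in $b$ with derivative $-n(\bar W-\bar U)$. At most one root has negative derivative. Integrating out $b$ in Lemma 3.1 and using Lemma 3.3(iii) proves (6). The preceding bounds show that (6) is at most $4n^2\|z\|\hat\pi/\mu_1$.

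Projecting (7) onto $V$ and $V^\perp$ gives

$$2\|u\|\ge\min\{1,(1-\mu)\|\Pi_Ve\|\},\qquad2\|w\|\ge\min\{1,(1-\mu)\|\Pi_{V^\perp}e\|\}.$$

Each of $\|\Pi_Ve\|$, $\|\Pi_{V^\perp}e\|$, $\|U\|$ and $\|W\|$ is below $\eta$ with probability at most $C\eta$. Take $\eta=n^{-3}$ and also discard $\mu>1-n^{-3}$. Outside a set of measure $O(Ln^{-3})$ we then have $|\|W\|-\sqrt m|\le L$ and $a,b\in[n^{-8},n^8]$. There $|\tau|\le n^8$ and the condition on $t$ holds. On this range, the density bound makes both atypical $z$ and $\hat\pi<\exp(-L^2)$ negligible. □

By (2) and Lemma 3.3, on $\mathcal G$ we have

$$|m_h-m|\le C(L\sqrt\Omega+L^2),\qquad\Omega\le m_h.\tag{8}$$

In particular $m_h\lesssim m$ and $m_h\le0.6n$. If $m\ge L^3$, then $m/2\le m_h\le2m$. Put $\mathcal G_0=\mathcal G\cap\{a\le L^2\}$.

**Lemma 3.5.**

(i) *On $\mathcal G$, at least $cn$ indices satisfy $U_i\ge1$, and*
$$|U_i|+|W_i|\le C(1+|z_i|),\quad a\ge c,\quad P\ge cm_h,\quad Q\ge cn\bar W^2,\quad\|W\|^2\lesssim n\bar W^2 .$$

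(ii) *On $\mathcal G\setminus\mathcal G_0$, we have $\frac12\le s_i\le\frac32$ and $h_i\le9m_h/n$ for all $i$, and $\Omega\ge cm_h$.*

(iii) *On $\mathcal G_0$, we have $|\tau|\lesssim1$, $t\lesssim m_h/n$ and $b\lesssim\sqrt{m/n}$. Every interval $\mathcal J\subset(-\infty,1/L]$ satisfies*

$$\#\{i:\zeta_i\in\mathcal J\}\le L^Cm\min\{1,|\mathcal J|\}+L^2.\tag{9}$$

(iv) *Fix $\rho>0$, and let $m\ge\rho n$ with $n$ large. On $\mathcal G$ we have $Q\ge c_\rho n$, and $a,b\le C_\rho$ if $\mu\le1/2$.*

**Proof.** For fixed $(\mu,a,b)$, regard $U_i,W_i,S_i,X_i,R_i,h_i$ as the values at $z_i$ of functions of a real variable $y$. Then

$$U'=1-h,\qquad W'=h,\qquad h'=-2h(1-h)/R .$$

(i) The functions $U,W$ are 1-Lipschitz, and $\|U\|^2+\|W\|^2=\|z\|^2\le2n$. Hence $|U(y)|+|W(y)|\le C(1+|y|)$.

At least $0.9n$ of the $z_i$ are at most $5$. Since $m_h\le0.6n$, we get $h(5)\le3/4$, so $U'\ge1/4$ on $[5,\infty)$. By (5), every fixed interval of positive length contains a constant fraction of the $z_i$. Thus $U_i\ge1$ for $cn$ indices.

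For $y_0<0$,

$$0>\bar U\ge U(y_0)+\frac1{4n}\sum_i(z_i-5)_+-\frac1n\sum_i(y_0-z_i)_+\ge U(y_0)+c-\frac2{|y_0|}.$$

So $U(y_0)\le-c$ for a suitable constant $y_0$, and $a=S(y_0)-U(y_0)\ge c$. The indices with $z_i\le y_0$ number at least $cn$ and carry the largest $h_i$. Therefore $P\ge cm_h$.

Since $W$ is increasing and concave, $z_i\ge5$ implies $W_i\ge W(\bar z)\ge\bar W$. This gives $Q\ge cn\bar W^2$.

Next, $U\perp W$ yields

$$\frac1{2n^2}\sum_{i,j}(U_i-U_j)(W_i-W_j)=\bar W(\bar W-\bar z),$$

and all summands are non-negative. If $z_i\le6$, keep the $j$ with $z_j\ge7$. If $z_i>6$, keep those with $z_j\le5$. Each retained term is at least $|W_i-W(6)|/4$. With $\omega=\sqrt n\,\bar W$, we obtain

$$\|W-\bar We\|_1\le C(\omega^2+L\omega).\tag{10}$$

As $\|W\|_\infty\le\min\{CL,\|W\|\}$, it follows that $\|W\|^2\le CL\omega^2+CL\omega\|W\|$. Thus $\|W\|\le CL\omega$.

(ii) Here $|s_i-1|=|U_i|/a\le C/L$. The entries of $D$ are therefore within a factor $9$ of one another. The same holds for the $h_i$ and for the $1-h_i$, and the latter have mean at least $0.4$.

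(iii) The inequality $X(5)\le3S(5)$ gives $b\le3a+C$ on all of $\mathcal G$. So on $\mathcal G_0$ we have $|\tau|\lesssim1$, and $R(y)\lesssim1$ for $|y|\le L$. Hence $m_h\ge\Omega\gtrsim nt$. If $U_i\ge1$, then $X_i\le t$ and $W_i\ge b-t$. Therefore $b\le t+C\|W\|/\sqrt n\lesssim\sqrt{m/n}$.

If $\tau>L+1$, the count in (9) is zero. Otherwise let $\Phi$ be the normal distribution function. At most $2m_h$ indices have $\zeta_i\le0$, so (5) gives $n\Phi(-\tau)\lesssim m$. On $[-L-1,\infty)$ we have $\Phi'\le CL\Phi$. Thus $n\Phi\lesssim m$ and $n\Phi'\lesssim m$ on $[-L,1/L-\tau]$, and (5) proves (9).

(iv) By (10) and Hölder's inequality,

$$c_\rho n\le\|W\|^2\le n\bar W^2+\|W-\bar We\|_1^{2/3}\|W-\bar We\|_4^{4/3}\le n\bar W^2+Cn(\bar W^2+\bar W)^{2/3}.$$

So $\bar W\ge c_\rho$ and $Q\ge c_\rho n$.

Since $m_h\ge\rho n/2$, there is a constant $y_\rho$ with $h(y_\rho)\ge\rho/4$. This gives $a\le C_\rho(b+1)$. Finally, $\bar W/b-\bar U/a=1-\mu$, so $\min\{a,b\}\le C$ when $\mu\le1/2$. Together with $b\le3a+C$, this bounds both $a$ and $b$. □

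Let $E'$ denote expectation given $(\mu,a,b,z)$, and put

$$v_i=(n\Delta_{ii}/m_h)^{1/2},\qquad\Xi=\big(\hat\pi\sqrt{1+\Omega}\big)^{-1}.$$

By (2), $\Xi\ge c$. Expanding $pq=q-q^2$ around $h$ gives

$$\kappa^2\le\sqrt\Omega+\|q-h\|+\|q-h\|_4^2.\tag{11}$$

**Lemma 3.6.** *The following hold on $\mathcal G$.*

(i) *If $\mathcal I$ is determined by $(\mu,a,b,z)$, then $E'\|(q-h)_{\mathcal I}\|\lesssim1+\Xi\|v_{\mathcal I}\|$.*

(ii) *If $\Omega\ge L^9$, then $E'\|q-h\|_4\lesssim1+\|v\|_4$.*

(iii) *If $\Omega\ge L^9$ and $m\ge\rho n$, then $E'\kappa\le C_\rho\Omega^{1/4}$.*

**Proof.** Lemma 3.5(i) gives $W_i^2/Q\lesssim1/(1+\|W\|^2)\lesssim1/m$. Hence

$$\mathcal E(e_i)\lesssim\Delta_{ii}/m_h,\qquad\mathcal E(e)\le\Omega\,(\|U\|^2/P+\|W\|^2/Q)\lesssim\Omega n/m_h .$$

By Lemma 3.3(ii) and $\Omega\le m_h$,

$$|((\hat H-H)e)_i|\lesssim v_i,\qquad\hat\Delta_{ii}\,e^T\hat\Delta e\lesssim(1+\Omega)v_i^2 .$$

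If $\Omega<L^9$, Lemma 3.2(i) proves (i). Otherwise Lemma 3.2(ii) gives $|q_i-h_i|\lesssim v_i$ for all $i$, outside a negligible event. Since always $\|q-h\|\le2\sqrt n$, both (i) and (ii) follow.

In case (iii), $P,Q\ge c_\rho n$. So $\mathcal E(e)\le C_\rho\Omega$ and $\mathcal E(e_i)\le C_\rho(1+z_i^2)/n$. The same lemmas now give $\|q-h\|\le C_\rho\Omega^{1/2}$ and $\|q-h\|_4\le C_\rho\Omega^{1/4}$, outside a negligible event. Apply (11). □

The last lemma controls the parts of the path where $\hat\pi$ or some $R_i$ is small.

**Lemma 3.7.**

$$\int_{\mathcal G_0}\Xi\,\Big(m+\sum_{i:\,\zeta_i\le1/L}R_i^{-1}\Big)\,d\mathcal M\lesssim m .$$

**Proof.** Since $b\ge\bar W$, Lemma 3.5(i) bounds (6) by $L^Cm\hat\pi$ on $\mathcal G$. Fix $z$ and $t$. For $\Lambda=1,2,4,\dots$, let $\mathcal T_\Lambda$ be the set of $\tau$ corresponding to points of $\mathcal G_0$ with $\Lambda\le\sqrt{1+\Omega}<2\Lambda$. There are $O(L)$ relevant values of $\Lambda$, and $|\ln t|\le CL$. It therefore suffices to prove

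$$\int_{\mathcal T_\Lambda}\Big(m+\sum_{\zeta_i\le1/L}R_i^{-1}\Big)d\tau\lesssim\Lambda.\tag{12}$$

We first show that $\operatorname{diam}\mathcal T_\Lambda\lesssim\Lambda/m$. Let $\tau<\tau'$ lie in this set, and put $\eta=\min\{1,\tau'-\tau\}$ and $F(y)=\#\{i:z_i<y\}$. Since $\Phi'\ge c\Phi$ on $(-\infty,7]$, (5) gives

$$F(y+\eta)-F(y)\ge c\eta F(y)-2L^2\qquad(y\le6).$$

Use the function $h$ belonging to $\tau'$, for which $|h'|$ is a probability density. Then

$$m_h(\tau)-m_h(\tau')\ge\int\big(F(y+\eta)-F(y)\big)|h'(y)|\,dy\ge c\eta\sum_{z_i\le5}\big(h(z_i)-h(6)\big)-2L^2 .$$

On $[5,6]$ we have $-h'/h\ge1/(2R)\gtrsim1$, so the last sum is $\gtrsim m_h(\tau')$. Now (8) gives $\eta m\lesssim\Lambda$. As $|\tau|,|\tau'|\lesssim1$, the diameter bound follows.

Cover $\mathcal T_\Lambda$ by at most $L^C\Lambda$ intervals of radius $\eta_0=1/(2mL)$, centered at points of $\mathcal T_\Lambda$. Consider one with center $\tau_0$. By (9), at most $L^C$ indices satisfy $|z_i+\tau_0|\le2\eta_0$. Each contributes $O(L)$ to the integral, because $R_i=((z_i+\tau)^2+4t)^{1/2}$.

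All other indices have $|\zeta_i|\ge\eta_0$ on this interval. Applying (9) to dyadic ranges of $|\zeta_i|$ shows that their contribution to the integrand is $\lesssim m$. So each interval contributes at most $L^C$, proving (12). □

## 4. The average number of iterations

We first bound $K_\varepsilon$ from above. Lemma 2.1 covers the iterations until $\mu\le\mu_1$, and Proposition A.1 covers the rest. Hence

$$E[K_\varepsilon]\le C\int\kappa\,d\mathcal M+CL+\log_2|\ln\varepsilon|\qquad(0<\varepsilon\le1/3).\tag{13}$$

Assume that $n$ is large. The set $\mathcal G^c$ and all negligible events contribute $O(1)$ to the integral. Also, $\kappa^2=\|q-q^2\|$ gives

$$\kappa\le n^{1/4}+\|q\|_4,\qquad\|h\|_4\le n^{1/4}.\tag{14}$$

*The case $m\le n^{1/3}$.* We use Chevet's inequality, Gaussian concentration and the standard bound on the least singular value [19]. They show that, outside a negligible event,

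$$\|A^Ty\|_4\le C(n^{1/4}+\sqrt m+L)\|y\|,\qquad\|A^Ty\|\ge c\sqrt n\,\|y\|\qquad\text{for all }y.$$

On $\mathcal G$, the vector $sq\in V$ has norm at most $CL\sqrt n$. Thus $\|sq\|_4\lesssim n^{1/4}$.

Let $\mathcal I=\{i:\zeta_i\le1/L\}$ on $\mathcal G_0$, and $\mathcal I=\emptyset$ on $\mathcal G\setminus\mathcal G_0$. For $i\notin\mathcal I$ we have $s_i\ge L^{-3}$, so $\|q_{\mathcal I^c}\|_4\lesssim n^{1/4}$. On $\mathcal G_0$, Lemma 3.5(iii) gives $v_i\lesssim1/R_i$. Lemmas 3.6(i) and 3.7, together with (14), yield

$$\int\kappa\,d\mathcal M\lesssim n^{1/4}+m.\tag{15}$$

*The case $m\ge n^{1/3}$.* By Lemma 3.5(ii), the part of $\mathcal G$ where $\Omega<L^9$ lies in $\mathcal G_0$. There $\|v\|\lesssim\sqrt{n/m}$. Lemmas 3.6(i) and 3.7 give

$$\int_{\mathcal G\cap\{\Omega<L^9\}}\|q-h\|\,d\mathcal M\lesssim\sqrt{n/m}\le n^{3/8}m^{-1/8}.\tag{16}$$

Where $\Omega\ge L^9$ we use Lemma 3.6(ii). On $\mathcal G\setminus\mathcal G_0$ we have $\|v\|_4\le3n^{1/4}$. On $\mathcal G_0$, divide $[-1/L,1/L]$ along a grid of spacing $\sqrt t$ and apply (9). This gives

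$$\sum_i\Delta_{ii}^2=\sum_i\frac{t^2}{(\zeta_i^2+4t)^2}\lesssim nt^2+m\sqrt t+1\lesssim m^{3/2}n^{-1/2}.$$

Hence $\|v\|_4\lesssim n^{3/8}m^{-1/8}$, and

$$\int\kappa\,d\mathcal M\lesssim n^{3/8}m^{-1/8}.\tag{17}$$

*The case $m\ge\rho n$.* By (11) and the first inequality in (16), the part where $\Omega<L^9$ contributes at most $C_\rho L^C$. On $\mathcal G$, (5) gives $\Omega\le C(n\sqrt t+L^2)$. For $\mu\le1/2$, Lemma 3.5(iv) gives $t\le C_\rho\mu$. Since $\Omega\le n$ in any case, $\Omega\le C_\rho(n\sqrt\mu+L^2)$ for all $\mu$. By Lemma 3.6(iii),

$$\int\kappa\,d\mathcal M\le C_\rho n^{1/4}\int_0^1\mu^{1/8}\frac{d\mu}\mu+C_\rho L^C\le C_\rho n^{1/4}.\tag{18}$$

We turn to lower bounds. These come from coordinates that must increase as $\mu$ decreases. If $q_i<0$, then $|p_iq_i|\ge q_i^2$, and likewise for $p_i$. Hence, for every index set $\mathcal I$,

$$\sum_{i\in\mathcal I}(q_i)_-\le|\mathcal I|^{3/4}\kappa,\qquad\sum_{i\in\mathcal I}(p_i)_-\le|\mathcal I|^{3/4}\kappa.\tag{19}$$

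At a point of $\mathcal G\setminus\mathcal G_0$ with $\mu\le2/n$, projecting (7) onto $V$ gives $\|\Pi_Ve\|\le C/\sqrt n$. This has probability $O(n^{-1/2})$. By Lemma 3.4 and Markov's inequality, $V$ therefore has both of the following properties with probability $1-O(n^{-1/2})$.

(a) Some $\mu_0\in[1/n,2/n]$ and some $a,b$ give a point of $\mathcal G_0$.

(b) For all $\mu\in[1/n,1)$, outside a set of $d\mu/\mu$-measure at most $n^{-3/2}$, some $a,b$ give a point of $\mathcal G$.

Fix such a $V$. At $\mu_0$, at least $cn$ indices have $s_i\ge1+1/a$, whereas $s(1)=e$. Integrating (19) gives

$$\int_{1/n}^1\kappa\,\frac{d\mu}\mu\ge cn^{1/4}\ln(1+1/a).\tag{20}$$

The right-hand side is at least $cn^{1/4}/L^2$. If $m\ge\rho n$, it is at least $c_\rho n^{1/4}$ by Lemma 3.5(iv).

Now suppose $n^{1/4}\le m\le n/L^{C_2}$, where $C_2$ is a sufficiently large constant. At $\mu_0$ we have $t=ab\mu_0\lesssim1/n$. By (9), we can choose $\eta=L^{-C}$, with $C$ independent of $C_2$, so that at most $m/8$ indices have $|\zeta_i|\le\eta$. Those with $\zeta_i>\eta$ contribute at most $nt/\eta^2\le m/8$ to $m_h$. Since $m_h\ge m/2$, at least $m/4$ indices have $\zeta_i<-\eta$. For these,

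$$x_i(\mu_0)\ge\eta/b>4,$$

because $b\lesssim\sqrt{m/n}$ and $C_2$ is large.

Each such coordinate starts at $1$ and must cross the interval $(2,4]$. With $\mathcal I(\mu)=\{i:2<x_i(\mu)\le4\}$, (19) gives

$$\frac{m\ln2}4\le\int_{1/n}^1|\mathcal I(\mu)|^{3/4}\kappa\,\frac{d\mu}\mu .$$

The exceptional set in (b) contributes at most $1$. On $\mathcal G\setminus\mathcal G_0$ the set $\mathcal I(\mu)$ is empty.

On $\mathcal G_0$, every $i\in\mathcal I(\mu)$ has $\zeta_i\in[-4b,\,t/(2b)]$. Here $b\ge\bar W\gtrsim\sqrt{m/n}$. So this interval has length $\lesssim\sqrt{m/n}$, and lies below $1/L$ when $C_2$ is large. By (9), $|\mathcal I(\mu)|\lesssim1+m^{3/2}n^{-1/2}$. Therefore

$$\int_{1/n}^1\kappa\,\frac{d\mu}\mu\gtrsim\min\{m,n^{3/8}m^{-1/8}\}.\tag{21}$$

For the remaining values of $m$, (21) already follows from (20).

For $\varepsilon\le1/3$, Lemma 2.1 gives $K_\varepsilon\ge K_1\ge c\int_{1/n}^1\kappa\,d\mu/\mu-L$. Bounded values of $n$ are covered by (13), $\kappa\le\sqrt n$ and $K_\varepsilon\ge1$. Combining these facts with (15), (17), (18), (20) and (21), we arrive at the main result.

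**Theorem 4.1.** *Let $1\le m<n$, $k=\min\{m,n-m\}$ and*

$$\Psi=n^{1/4}+\min\{k,\ n^{3/8}k^{-1/8}\}.$$

*For $0<\varepsilon\le1/3$, let $K_\varepsilon$ be the number of iterations that the P–C algorithm, started at $(e,e)$, takes on RLP to reach $x^Ts\le\varepsilon$. There are absolute constants $c,C,C_0>0$ such that*

$$\frac{c\,\Psi}{(\ln n)^{C_0}}\le E[K_\varepsilon]\le C\,\Psi(\ln n)^{C_0}+\log_2|\ln\varepsilon| .$$

*If $k\ge\rho n$ for a fixed $\rho>0$, then*

$$c_\rho n^{1/4}\le E[K_\varepsilon]\le C_\rho n^{1/4}+\log_2|\ln\varepsilon| .$$

*Both lower bounds also hold for $K_\varepsilon$ itself with probability $1-O(n^{-1/2})$.*

For $m=\lfloor n/2\rfloor$, the theorem replaces the term $O(n^{1.5})$ of [11] by $O(n^{1/4})$, which is best possible. For fixed $\varepsilon$, the largest average over all $m$ has order $n^{1/3}$ up to logarithms, and this order is attained when $k$ is near $n^{1/3}$. We have not determined the exact logarithmic factors when $k=o(n)$, and we do not claim a matching lower bound for the term in $\varepsilon$.

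## Appendix

Here we bound the number of iterations after $\mu$ has become polynomially small.

For an $m$-set $B$ put $T=A_B^{-1}A_{B^c}$. The corresponding basic solutions have $x_B=e+Te$ and $s_{B^c}=e-T^Te$. Almost surely exactly one $B$ makes both vectors non-negative, and both are then positive [17]. Let $T_*$ be its matrix, and let $\xi$ be the least entry of the two vectors.

We use the following estimate of Ji and Potra [11, Lemma 3.4]. If $\beta$ is $\sqrt{n-m}$ times the largest column norm of $T_*$, then every iteration satisfies

$$(x^+)^Ts^+\le\frac{64n^3\beta}{9\xi^2}\Big(1+\frac{16n^2\beta}{9\xi^2}x^Ts\Big)(x^Ts)^2 .$$

Put $\Gamma_*=8n^4(1+\|T_*\|)/\xi^2\ge1$. It follows that

$$(x^+)^Ts^+\le\Gamma_*(x^Ts)^2\qquad\text{whenever }\Gamma_*x^Ts\le1.\tag{22}$$

We need a tail bound for $\Gamma_*$. For fixed $B$, substitute $A_{B^c}=A_BT$ and integrate out $A_B$. This shows that $T$ has density proportional to $\det(I+TT^T)^{-n/2}$. The basis is optimal exactly when $T$ belongs to

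$$\mathcal K=\{T:Te\ge-e,\ T^Te\le e\}.$$

For $0<\eta<1$, it is optimal with $\xi\ge\eta$ exactly when $T\in(1-\eta)\mathcal K$. The density decreases along rays, so

$$\Pr(T\in(1-\eta)\mathcal K)\ge(1-\eta)^{m(n-m)}\Pr(T\in\mathcal K).$$

Summing over $B$ gives

$$\Pr(\xi<\eta)\le n^2\eta.\tag{23}$$

Next rotate the domain and range of $T$ so that both all-ones vectors lie on the first coordinate axes. The density is unchanged, and membership in $\mathcal K$ now depends only on the first row and first column. On $\mathcal K$ both have norm at most $2n$, because $e^Tx_B+e^Ts_{B^c}=n$.

Let $r^T$ be the first row, and write the remaining rows as $Y(I+rr^T)^{1/2}$. Rotate the domain of $Y$ so that $(I+rr^T)^{1/2}e_1$ points along the first axis. In these coordinates write $Y=[\,y,\ (I+yy^T)^{1/2}Z\,]$. Then

$$\det(I+TT^T)=(1+\|r\|^2)(1+\|y\|^2)\det(I+ZZ^T).$$

The Jacobian of the substitution depends only on $(r,y)$. So $Z$ is independent of $(r,y)$, which determines the first row and column of $T$.

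Always $\|Z\|\le\|T\|$, while on $\mathcal K$ we have $\|r\|,\|y\|\le2n$ and $\|T\|\le Cn^2(1+\|Z\|)$. Without conditioning, the entries of $T$ are standard Cauchy variables, so $\Pr(\|Z\|>\lambda)\le n^3/\lambda$. By independence and summation over $B$,

$$\Pr\big(\|T_*\|>Cn^2(1+\lambda)\big)\le n^3/\lambda.\tag{24}$$

From (23) and (24), $\Pr(\Gamma_*>n^C\lambda)\le C\lambda^{-1/3}$ for $\lambda\ge1$. Hence, for $\mu_1=n^{-C_1}$ with $C_1$ sufficiently large,

$$E\big[(\ln(3n\mu_1\Gamma_*))_+\big]\le1/n .$$

Suppose that $\mu\le\mu_1$. Since $\hat\theta\ge c/\sqrt n$, the algorithm reaches $\Gamma_*x^Ts\le1/3$ within $1+C\sqrt n\,(\ln(3n\mu_1\Gamma_*))_+$ iterations. The expectation of this number is $O(1)$. By (22), $j$ further iterations give $x^Ts\le3^{-2^j}$. This establishes the following statement.

**Proposition A.1.** *There are absolute constants $C_1\ge1$ and $C$ such that, for $1\le m<n$ and $0<\varepsilon\le1/3$, the expected number of iterations needed to reach $x^Ts\le\varepsilon$, counted from the first iterate with $\mu\le n^{-C_1}$, is at most $C+\log_2|\ln\varepsilon|$.*
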